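# A threshold at spectral radius one half for worst-case nonnormal amplification in random balanced networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deleting the eigenvalues from a Schur form of a connectivity matrix leaves a feedforward network, whose response to noise defines the purely nonnormal amplification. Hennequin, Vogels and Gerstner found this quantity to be small in random balanced networks with little dynamical slowing. We determine how far that conclusion extends when neurons differ in output strength and the eigenvalues are sorted by an arbitrary fixed rule. We derive an exact formula for the amplification, omitting the uniform mode and taking the limit of large size before that of long time. If the eigenvalue disc has radius $R<1/2$, one bound holds for all strength distributions and sorting rules, and the worst case is of order $(1-2R)^{-1/2}$ near the threshold. If $R\ge1/2$, no such bound exists. For $1/2<R<1$ we construct networks with a fraction of order $\varepsilon$ of hub neurons in which sorting by real part gives amplification $\varepsilon^{-\gamma+o(1)}$, with an explicit $\gamma>0$. Their total amplification does not depend on $\varepsilon$. The lower bounds also hold for the stationary amplification of large finite networks, with or without the uniform mode.

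## 1 Introduction

Recurrent circuits can amplify noise through slowly decaying eigenmodes, or through feedforward interactions hidden in a nonnormal connectivity [2, 3]. Consider the linear model

$$d\mathbf x=(W-1)\mathbf x\,dt+\sqrt2\,d\mathbf n,$$

where $\mathbf n$ is a Wiener process and time is measured in neuronal time constants. Starting from rest, the mean variance at time $t$ is $1+A_t(W)$, with

$$A_t(W)=2\int_0^t e^{-2u}\,\mathrm{tr}\,|e^{uW}|^2\,du-1 .$$

Here tr is the normalised trace and $|X|^2=X^*X$. The stationary amplification is $A(W)=A_\infty(W)$.

To isolate the second mechanism, Hennequin, Vogels and Gerstner [1] wrote $W$ in Schur form $\Lambda+T$ and studied $A(T)$. For equal numbers of excitatory and inhibitory neurons they obtained a power series, using the observation that the entries of $T$ look independent and identically distributed. For unequal numbers, the two populations have different output strengths and this description fails, so they turned to simulations. In both cases $A(T)$ was small unless the radius $R$ of the eigenvalue disc approached the stability limit 1.

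It is natural to ask whether this holds for all output strengths. The question has a second ingredient, because $T$ depends on the order of the eigenvalues along $\Lambda$. This non-uniqueness is a recognised obstacle to interpreting Schur forms of neuronal networks [5].

The *total* amplification is well understood through resolvent and eigenvector methods [11, 12], but these do not give access to $T$. In operator algebras, triangular forms exist for general orderings [6, 7]. Their triangular part is known for the limit of matrices with identically distributed Gaussian entries [8], and triangular models of R-diagonal operators in the modulus order were constructed in [9]. We know of no earlier calculation of the dynamics of $T$ for unequal strengths and general orderings.

Here we carry out this calculation and solve the worst-case problem. A uniform bound exists exactly when $R<1/2$, that is, when the slowest modes in the disc decay less than twice as slowly as an isolated neuron. Beyond this point, $A(T)$ can exceed the total amplification by an arbitrary factor.

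## 2 Networks, sorting rules and the threshold

Fix $0<p<1$ and let $B_{ij}$ be independent Bernoulli($p$) variables. Neuron $j$ has a deterministic output strength $d_j$, positive if it is excitatory and negative if it is inhibitory. We assume that the $|d_j|$ are bounded above and away from zero, uniformly in $N$, and that the empirical law of the $d_j^2$ converges to a measure $\nu$. Set

$$W=\frac{(B_{ij}d_j)}{\sqrt{Np(1-p)}}\,(1-\mathbf v\mathbf v^{\mathsf T}),\qquad \mathbf v=\frac{(1,\dots,1)^{\mathsf T}}{\sqrt N},\qquad R^2=\int y\,d\nu(y).$$

The last factor subtracts row averages, as in [1, 4]. The signs of the $d_j$ play no role below. Every $\nu$ can therefore be realised with two populations that balance each other.

For $0\le s\le1$, define $h(s)\ge0$ by

$$\int\frac{y\,d\nu(y)}{h(s)+(1-s)y}=1 .\tag{1}$$

Equivalently, $h(s)=s/S_\nu(s-1)$, where $S_\nu$ is the S-transform. By the implicit function theorem, $h$ is analytic near $[0,1]$, with $h'>0$ on $[0,1]$, $h(0)=0$ and $h(1)=R^2$. The limiting eigenvalue distribution $\mu$ is the law of $\lambda=\sqrt{h(s)}\,e^{i\phi}$ with $s$ and $\phi$ independent and uniform (Appendix A). We regard $s$ as a function of $\lambda$, namely its rank in modulus.

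A **sorting rule** is a real Borel function $\kappa$ on $\mathbb C$ that is continuous $\mu$-almost everywhere and has $\mu$-null level sets. Examples are the real part, the modulus and the argument.

We use upper triangular Schur forms. We take $\mathbf v$ as the first Schur vector and list the other eigenvalues by increasing $\kappa$, breaking ties arbitrarily. Let $Y=\Lambda+T$ be the block obtained by omitting $\mathbf v$, and define

$$\mathcal A(\nu,\kappa)=\lim_{t\to\infty}\ \lim_{N\to\infty}A_t(T).\tag{2}$$

The inner limit is in probability. Both limits exist by Theorem 2 below.

Since $A_t$ increases with $t$, we have $A(T)\ge\mathcal A-o(1)$ in probability. The uniform mode only receives input, so restoring it adds variance. **Every lower bound on $\mathcal A$ therefore applies to the stationary quantity of [1].** Our upper bounds concern (2).

For $R<1$, replacing $T$ by $Y$ in (2) gives the total amplification

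$$\mathcal A_{\rm tot}=(1-R^2)^{-1/2}-1,\tag{3}$$

whatever $\nu$ is. This follows from the known limit $\mathrm{tr}\,Y^jY^{*k}\to\delta_{jk}R^{2j}$ (Appendix A and [10]).

**Theorem 1.** Let $\mathcal A^*(R)$ be the supremum of $\mathcal A(\nu,\kappa)$ over all sorting rules and all $\nu$ with mean $R^2$ and compact support in $(0,\infty)$.

**(a)** If $R<1/2$, then

$$\mathcal A^*(R)\le\frac2\pi\,\frac{\arccos(-2R)}{\sqrt{1-4R^2}}-1 .$$

**(b)** If $1/3<R<1/2$, then

$$\mathcal A^*(R)\ge\frac{4R-1}{6\sqrt{3(1-2R)}} .$$

If $R\ge1/2$, then $\mathcal A^*(R)=\infty$.

**(c)** Let $1/4<a<R^2<1$. There are laws $\nu_\varepsilon$ of mean $R^2$, giving mass $1-O(\varepsilon)$ to the point $a$, such that

$$\mathcal A(\nu_\varepsilon,\pm\mathrm{Re})=\varepsilon^{-\gamma+o(1)},\qquad \gamma=\frac{\sqrt{4a-1}-\arctan\sqrt{4a-1}}{\pi},$$

as $\varepsilon\to0$. No sorting rule gives a larger exponent for these laws.

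For example, at $R=0.51$ the total amplification (3) is about 16%, while the purely nonnormal amplification is unbounded over $\nu$.

## 3 Power spectrum of the Schur network

Write $\lambda\prec\lambda'$ if $\kappa(\lambda)<\kappa(\lambda')$, and let $(\lambda,\lambda')$ denote the set of points lying between them in this order. For $z\ne0$, define on $L^2(\mu)$

$$\theta(\lambda)=1+2\,\mathrm{Re}\,\frac\lambda z,\qquad Jf(\lambda)=\int_{\lambda\prec\lambda'}f(\lambda')\,d\mu(\lambda'),\qquad K=s+J\theta .$$

Functions act as multiplication operators.

For $\xi\notin[0,1]$, the Neumann series of $(\xi-K)^{-1}$ in powers of $J\theta$ converges, since its terms are integrals over ordered simplices. Summing it gives

$$h(K)=h(s)+V_z\theta,\tag{4}$$

where $V_z$ has the bounded kernel

$$V_z(\lambda,\lambda')=\mathbf 1_{\lambda\prec\lambda'}\oint\frac{h(\xi)}{(\xi-s(\lambda))(\xi-s(\lambda'))}\exp\Big(\int_{(\lambda,\lambda')}\frac{\theta\,d\mu}{\xi-s}\Big)\frac{d\xi}{2\pi i}.\tag{5}$$

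The contour surrounds $[0,1]$. We write $V_\infty$ for the kernel with $\theta\equiv1$.

**Theorem 2.** For every $\nu$ and $\kappa$ as in Section 2, $\mathrm{tr}\,T^jT^{*k}$ converges in probability to a constant $m_{jk}$. For all $z\neq0$,

$$\mathcal P(z):=\sum_{j,k\ge0}\frac{m_{jk}}{z^{j+1}\bar z^{k+1}}=\sum_{n\ge0}\frac{\langle1,V_z^n1\rangle}{|z|^{2n+2}},\tag{6}$$

and

$$\mathcal A(\nu,\kappa)=\frac1\pi\int_{\mathbb R}\mathcal P(1+i\omega)\,d\omega-1.\tag{7}$$

Moreover, $V_\infty\ge0$ almost everywhere.

The proof occupies Appendices A–C.

Two special cases connect this formula with [1]. If all strengths have the same magnitude, then $h(s)=R^2s$ and $V_z=R^2J$ for every $\kappa$. Equation (7) becomes $\sum_{n\ge1}\binom{2n}n(R^2/4)^n/(n+1)!$, which is the series $A_0(R^2)$ of [1].

If instead $\nu$ is arbitrary and we sort by decreasing modulus, then $V_z(\lambda,\lambda')=h'(s(\lambda))$ for $\lambda\prec\lambda'$. This gives $\langle1,V_z^n1\rangle\le R^{2n}/n!$, so $\mathcal A<0.76$ for $R\le1$. The divergence in Theorem 1 thus needs both unequal strengths and a suitable ordering.

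## 4 Amplification below the threshold

We prove Theorem 1(a). Let $R<1/2$ and $|z|\ge1$, so that $\theta>0$ on the disc. The map

$$re^{i\phi}\longmapsto r\exp\Big(i\phi+\frac{2ir}{|z|}\sin(\phi-\arg z)\Big)$$

is then a homeomorphism of the disc. It preserves $s$ and carries $\theta\mu$ to $\mu$. By (5), it turns $V_z$ into the kernel $V_\infty$ of another sorting rule. Hence $V_z\ge0$.

Put $q=(|z|-R)^2$, which exceeds $R^2$. We have

$$|z|^2\theta=|z+\lambda|^2-h(s)\ge q-h(s)>0.$$

Comparing Neumann series with nonnegative terms, and using (4), we get

$$\mathcal P(z)=\langle1,\theta(|z|^2\theta-V_z\theta)^{-1}1\rangle\le\langle1,\theta\,(q-h(K))^{-1}1\rangle .$$

The function $\theta$ averages to 1 on every circle centred at the origin. Therefore

$$\langle1,\theta(\xi-K)^{-1}1\rangle=\exp\Big(\int\frac{\theta\,d\mu}{\xi-s}\Big)-1=\frac1{\xi-1}.$$

It follows that $\langle1,\theta f(K)1\rangle=f(1)$ for every $f$ analytic near $[0,1]$, and so

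$$\mathcal P(z)\le\frac1{q-R^2}=\frac1{|z|(|z|-2R)} .$$

Substituting $\omega=\tan\psi$ in (7) gives

$$\mathcal A+1\le\frac1\pi\int_{-\pi/2}^{\pi/2}\frac{d\psi}{1-2R\cos\psi}=\frac2\pi\,\frac{\arccos(-2R)}{\sqrt{1-4R^2}}.\qquad\square$$

## 5 Example of networks with unbounded amplification

### 5.1 Rare hubs

Fix $0<a<R^2$, put $b=R^2-a$, and let $0<\varepsilon<a/b$. Take free projections $p_1,p_2$ with traces

$$\alpha_1=(1+\varepsilon+b\varepsilon/a)^{-1},\qquad \alpha_2=(1+\varepsilon)\alpha_1 .$$

In the corner algebra of $p_1$, the operator $y=p_1p_2p_1$ has S-transform $(1+\alpha_1\zeta)/(\alpha_2+\alpha_1\zeta)$. Its law has an atom of mass $1-b\varepsilon/a$ at 1. The rest lies on the interval with endpoints

$$\Big(\sqrt{\alpha_2(1-\alpha_1)}\pm\sqrt{\alpha_1(1-\alpha_2)}\Big)^2,$$

which are positive and of order $\varepsilon$.

Let $\nu_\varepsilon$ be the law of $a/y$. Most neurons then have $|d_j|=\sqrt a$, and a fraction $b\varepsilon/a$ are hubs with $|d_j|$ of order $\varepsilon^{-1/2}$. The rule $S_{1/y}(\zeta)=1/S_y(-1-\zeta)$ gives

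$$h(s)=s\Big(a+\frac{b\varepsilon}{1+\varepsilon-s}\Big)=as-b\varepsilon+b\varepsilon(1+\varepsilon)u,\qquad u=\frac1{1+\varepsilon-s}.$$

In particular $h(1)=R^2$, as required.

Set $L=\int u\,d\mu=\log(1+1/\varepsilon)$ and $\hat\mu=u\mu/L$. Under the rotation-invariant probability measure $\hat\mu$, the variable $1+\varepsilon-s$ is log-uniform on $[\varepsilon,1+\varepsilon]$. Hence $s\to1$ and $\varepsilon u\to0$ in probability. So $\hat\mu$ converges to the uniform measure on the circle of radius $\sqrt a$.

Since $h(K)$ is a linear term plus a resolvent, (5) reduces to

$$V_z(\lambda,\lambda')=a+b\varepsilon(1+\varepsilon)\,u(\lambda)u(\lambda')\exp\Big(L\int_{(\lambda,\lambda')}\theta\,d\hat\mu\Big),\qquad\lambda\prec\lambda'.\tag{8}$$

This is positive whatever the sign of $\theta$. We may therefore keep only the terms $n=0,1$ in (6). With $z=1+i\omega$, this yields

$$\mathcal A\ge\frac{b\varepsilon L^2}\pi\int_{\mathbb R}\frac{d\omega}{|z|^4}\iint_{\lambda\prec\lambda'}\exp\Big(L\int_{(\lambda,\lambda')}\theta\,d\hat\mu\Big)d\hat\mu(\lambda)\,d\hat\mu(\lambda').\tag{9}$$

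The total integral of $\theta$ against $\hat\mu$ is 1, and $\varepsilon e^L=1+\varepsilon$. If $\theta$ takes negative values, an interval of the ordering can have integral larger than 1. The exponential then overcomes the prefactor $\varepsilon$.

### 5.2 Approaching the threshold

We prove Theorem 1(b). Take $a<\min(R^2,1/4)$ and sort by $\arg\lambda\in(-\pi,\pi]$. Parametrise the argument linearly by $x\in[0,1]$, and let $\bar\theta(x)$ be the radial average of $\theta$ under $\hat\mu$. As $\varepsilon\to0$, this function converges uniformly to a continuous function whose value at both endpoints is

$$\theta_*=1-\frac{2\sqrt a}{1+\omega^2}>0.$$

The double integral in (9), multiplied by $\varepsilon L^2$, is at least

$$L^2\iint_{x<x'}\exp\Big(-L\int_0^x\bar\theta-L\int_{x'}^1\bar\theta\Big)dx\,dx' .$$

Rescale $x$ and $1-x'$ by $L$. Fatou's lemma shows that the lower limit of this expression is at least $\theta_*^{-2}$. A second application of Fatou's lemma gives

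$$\liminf_{\varepsilon\to0}\mathcal A\ge\frac b\pi\int_{\mathbb R}\frac{d\omega}{(1-2\sqrt a+\omega^2)^2}=\frac{R^2-a}{2(1-2\sqrt a)^{3/2}} .$$

For $R\ge1/2$, the right side diverges as $a\uparrow1/4$. For $1/3<R<1/2$, choose $1-2\sqrt a=3(1-2R)$. Then $R^2-a=(1-2R)(4R-1)$, which gives the stated bound. $\square$

### 5.3 Sorting by real part

We prove Theorem 1(c). Direct integration gives

$$\frac1{2\pi}\int_0^{2\pi}(1+2\sqrt a\cos\phi)_+\,d\phi=1+\gamma .$$

For the lower bound, fix a small $\delta>0$ and restrict (9) to $|\omega|<\delta$. Place one of $\lambda,\lambda'$ in $\{\mathrm{Re}\,\lambda>\sqrt a-\delta\}$ and the other in $\{|\mathrm{Re}\,\lambda+1/2|<\delta\}$. Since $\sqrt a>1/2$, both sets have $\hat\mu$-measure bounded below as $\varepsilon\to0$.

The integral of $\theta$ between the two points is $1+\gamma$, up to an error that vanishes as $\varepsilon\to0$ and then $\delta\to0$. Hence $\mathcal A\ge\varepsilon^{-\gamma+o(1)}$.

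For the upper bound, let $\kappa$ be arbitrary. The angular mean of $(1+\beta\cos\phi)_+$ is nondecreasing in $\beta\ge0$. Thus $\int\theta_+\,d\hat\mu\le1+\gamma+o(1)$, uniformly for $|z|\ge1$.

Expand $\langle1,V_z^n1\rangle$ using the two terms of (8). The intervals in the exponentials are disjoint, so in each product the exponentials together contribute at most $e^{L(1+\gamma+o(1))}$.

After removing the exponentials, drop the ordering constraints. The two terms become $a\,1\otimes1$ and $b\,\hat u\otimes\hat u$, where $\hat u=\sqrt{\varepsilon(1+\varepsilon)}\,u$ is a unit vector. Every product involving $\hat u$ contains the factor $\langle1,\hat u\rangle^2=\varepsilon(1+\varepsilon)L^2$, and its other inner products are at most 1. Consequently

$$\langle1,V_z^n1\rangle\le(a+b)^n\,\varepsilon^{-\gamma-o(1)},\qquad \mathcal P(z)\le\frac{\varepsilon^{-\gamma-o(1)}}{|z|^2-R^2}.$$

This is integrable in (7) because $R<1$. $\square$

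## 6 Discussion

Weak slowing limits the purely nonnormal amplification of random networks, uniformly over strengths and sorting rules, exactly in the range $R<1/2$. Above that range, $A(T)$ cannot in general be read as a share of the total amplification. The hub networks all have the total amplification (3), and they have small $\mathcal A$ when sorted by modulus. Sorting the same networks by decay rate makes $\mathcal A$ diverge. This growth is slow, since $\gamma<0.22$.

The value one half has a simple informal explanation. On Schur modes whose eigenvalues lie near $-R$, deleting $\Lambda$ amounts to adding $R$ to the connectivity. That shifts the right edge of the disc from $R$ to $2R$.

We have not proved that the two limits in (2) commute, and our upper bounds leave out the uniform mode. Orderings chosen adaptively among all permutations of the eigenvalues are also outside their scope. None of these restrictions weakens the lower bounds.

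## Appendix A. Invariant subspaces of large networks

We compose $\kappa$ with its distribution function, so that it is uniform on $[0,1]$ under $\mu$. Let $w=cd$, where $c$ is circular, $d$ is self-adjoint and free from $c$, and $d^2$ has law $\nu$. This operator is R-diagonal, with $S_{|w|^2}(s-1)=1/h(s)$. Its Brown measure is $\mu$ [10].

Call a sequence of random upper triangular matrices $Y=\Lambda+T$, of sizes $N\to\infty$, **of type $\kappa$** if the following hold.

1. The norm $\|Y\|$ is bounded by a constant with probability tending to 1.
2. The $*$-moments of $Y$ converge in probability to those of $w$.
3. The empirical law of $(i/N,\Lambda_{ii})$ converges in probability to the law of $(\kappa(\lambda),\lambda)$ under $\mu$.

**The network of Section 2 is of type $\kappa$.** Put $X=(B_{ij}-p)/\sqrt{Np(1-p)}$ and $D=\mathrm{diag}(d_j)$. The mean connectivity has range along $\mathbf v$, so $Y$ is a Schur form of the compression of $XD$ to $\mathbf v^\perp$. Conditions 1 and 2 follow from the standard norm bound for $X$ and asymptotic freeness.

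The eigenvalue law of $XD$ converges to $\mu$. Indeed, [16, Theorem 1.18] reduces the claim to Gaussian entries, for which the signs of the $d_j$ are irrelevant. The limit (1) is then the separable case of [18, Section 4].

To pass to $Y$, let $E$ have columns $e_j-e_N$ for $j<N$. Then

$$\det E^{\mathsf T}(\zeta-XD)E=N\det(\zeta-Y).$$

The matrix on the left equals $\zeta-X'D'$ plus a matrix of rank at most 2, where primes denote the leading corners of size $N-1$. The added matrix has polynomially bounded norm and is independent of $X'$.

An i.i.d. matrix plus any deterministic matrix of polynomial norm has least singular value at least $N^{-O(1)}$ with probability tending to 1 [17]. Apply this conditionally, after factoring out $D'$. By interlacing, $\log|\det(\zeta-Y)|$ and $\log|\det(\zeta-X'D')|$ differ by $O(\log N)$ with probability tending to 1.

The replacement principle [16, Theorem 2.1] says that this agreement, together with bounded norms, forces the same limiting eigenvalue law. Condition 3 follows from the almost everywhere continuity of $\kappa$. From now on, only its measurability is used.

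Let $P_x$ be the projection onto the first $\lfloor xN\rfloor$ coordinates.

**Lemma 1.** For sequences of type $\kappa$, the joint $*$-moments of $Y$ and the $P_x$ converge in probability to limits depending only on $\nu$ and $\kappa$.

*Proof.* We use the Haagerup–Schultz theorem [6, Theorem 1.1]. For an operator $w$ in a II$_1$ factor and a Borel set $\Omega$, there is a largest invariant projection on which the Brown measure of $w$ is concentrated in $\Omega$. Its trace is the Brown measure of $\Omega$. It is hyperinvariant, and therefore lies in the von Neumann algebra generated by $w$.

By passing to almost surely convergent subsequences, we may assume that the matrices are deterministic. In a tracial ultraproduct, $Y$ defines a copy of $w$, and $P_x$ defines an invariant projection $e$ of trace $x$. Put $\Omega=\{\kappa\le x\}$. Let $U_1(\zeta)$ and $U_2(\zeta)$ be the traces of $\log|w-\zeta|$ for the two diagonal corners of $w$, using the trace of the full algebra.

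For any matrix $F$ with eigenvalues $\lambda_i$, Weyl's inequality gives

$$\mathrm{Tr}\log(|F|^2+\delta)\ge\sum_i\log(|\lambda_i|^2+\delta).$$

Apply it to the two diagonal blocks of $Y-\zeta$. Letting $N\to\infty$ and then $\delta\to0$, we obtain

$$U_1(\zeta)\ge\int_\Omega\log|\lambda-\zeta|\,d\mu,\qquad U_2(\zeta)\ge\int_{\Omega^c}\log|\lambda-\zeta|\,d\mu .$$

The Fuglede–Kadison determinant factorises over a triangular decomposition [19], so $U_1+U_2=\int\log|\lambda-\zeta|\,d\mu$. Both inequalities are therefore equalities, and the Brown measure of $ewe$ is concentrated in $\Omega$.

By maximality and equality of traces, $e$ is the Haagerup–Schultz projection of $\Omega$. These properties identify $e$ within the algebra generated by $w$, which is determined by the $*$-distribution of $w$. $\square$

## Appendix B. A solvable triangular ensemble

We now build a second sequence of type $\kappa$. Spherical functions were used to relate eigenvalues and singular values in [13], and to relate Cholesky factors and the S-transform in [14]. We use their symmetry to prescribe the order of the diagonal entries.

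Let $\Sigma$ be diagonal, with entries given by the $N$ quantiles of $|w|$ plus independent uniform variables on $[1/N,2/N]$. Let $X=U\Sigma U'$ with independent Haar unitaries. Let $C$ be the upper triangular factor in the QR decomposition of $X$, with positive diagonal entries $r_i$. Put $\rho_i=N+1-i$.

The Gelfand–Naimark formula (see [13]) reads

$$\mathbb E\Big[\prod_ir_i^{2(\alpha_i-\rho_i)}\,\Big|\,\Sigma\Big]=\frac{\det(\Sigma_{jj}^{2\alpha_i})}{\det(\Sigma_{jj}^{2\rho_i})}\prod_{i<j}\frac{\rho_i-\rho_j}{\alpha_i-\alpha_j}.$$

The right side is symmetric in $\alpha\in\mathbb C^N$. For a permutation $\sigma$, the weight

$$\chi_\sigma(C)=\prod_ir_i^{2(\sigma_i-\rho_i)}$$

therefore has mean 1, and it defines a law $\mathbb P_\sigma$ for $C$. Adding imaginary parts to $\alpha$ shows that the law of $(r_{\sigma^{-1}(k)})_k$ under $\mathbb P_\sigma$ does not depend on $\sigma$.

Let $K_N$ be upper triangular, with diagonal entries $\sigma_i/N$ and all entries above the diagonal equal to $1/N$.

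**Lemma 2.** Under $\mathbb P_\sigma$, the following hold, with errors uniform in $\sigma$.

**(a)** We have $N^{-1}\sum_i|r_i^2-h(\sigma_i/N)|\to0$ in probability, and $\max_i|\mathbb Er_i^2-h(\sigma_i/N)|\to0$.

**(b)** Let $n\ge0$ be an integer. Let $C'$ be upper triangular and independent of $C$, with independent entries: standard complex Gaussians above the diagonal, and square roots of Gamma($\sigma_i+n$) variables on it. Then $CC'$ and $C'C$ have the same law.

**(c)** For every interval $I$ of indices,

$$\sum_{i,j\in I}\mathbb E|C_{ij}|^2=\sum_{i,j\in I}h(K_N)_{ij}+o(N).\tag{10}$$

In particular, for a constant $c_0$ depending only on $\nu$,

$$\frac1N\sum_{i<j\in I}\mathbb E|C_{ij}|^2\le c_0\Big(\frac{|I|}N\Big)^2+o(1).\tag{11}$$

*Proof.* (a) It suffices to treat $\sigma=\rho$. Let $H=X^*X$, and let $H'$ be the inverse of the trailing corner of $H^{-1}$ of size $\rho_i$. Then $r_i^2=H'_{11}$. The matrix $H'$ is unitarily invariant and $\|H'\|\le\|H\|$. Thus $r_i^2-\mathrm{tr}\,H'\to0$ when $\rho_i/N\to s>0$.

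Free compression replaces $S(\zeta)$ by $S(s\zeta)$, and inversion replaces it by $1/S(-1-\zeta)$. Hence $\mathrm{tr}\,H'\to1/S_{|w|^2}(s-1)=h(s)$. To use these rules for invertible operators only, first raise the eigenvalues of $H$ below $\delta$ to $\delta$. This changes $H'$ by a bounded matrix whose relative rank vanishes with $\delta$.

Finally, $r_i$ is the distance of column $i$ of $X$ from the span of the earlier columns. By exchangeability, $\mathbb Er_i^2$ is monotone in $i$. Since $h$ is continuous and $h(0)=0$, the means converge uniformly.

(b) For $\sigma=\rho$, Bartlett's decomposition identifies $C'$ with the QR factor of a bi-unitarily invariant matrix $X'$ such that $|X'|^2$ is Wishart. By invariance, $CC'$ and $C'C$ are distributed as the QR factors of $XX'$ and $X'X$.

Every bi-unitarily invariant matrix has the law of its adjoint, so these two products have the same law. Now multiply both laws by $\chi_\sigma$, which is multiplicative on triangular matrices. This gives the claim for general $\sigma$.

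(c) Put $M_{ij}=\mathbb E|C_{ij}|^2$. Taking mean squared entries in (b), with $n=0$, gives $MK_N=K_NM$. Since $K_N$ has simple spectrum, $M=h_N(K_N)$, where $h_N(\sigma_i/N)=\mathbb Er_i^2$.

The entries of $(\xi-K_N)^{-1}$ in $I\times I$ sum to

$$N\prod_{i\in I}\Big(1+\frac1{N\xi-\sigma_i}\Big)-N.$$

The residues of this function are $\prod_{j\in I\setminus\{i\}}(1+1/(\sigma_i-\sigma_j))$. They are nonnegative, because the differences are nonzero integers, and they sum to $|I|$. By (a), replacing $h_N$ by $h$ therefore costs $o(N)$, which proves (10).

For $i<j$, the entry $Nh(K_N)_{ij}$ is given by the contour integral (5), with the exponential replaced by $\prod_{i<k<j}(1+1/(N\xi-\sigma_k))$. It is uniformly bounded, and (11) follows. $\square$

**Lemma 3.** Let $\Phi=\mathrm{diag}(e^{i\phi_i})$, with phases independent of each other and of $C\sim\mathbb P_\sigma$. Suppose each $\phi_i$ is uniform on an arc of length at least $2\pi/N$, and the average of their laws is uniform on the circle. If $Y=\Phi C$ satisfies condition 3, then it is of type $\kappa$.

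*Proof.* Only condition 2 needs proof. Let $f$ be the density of $X$. By the QR Jacobian, when the phases are uniform, $Y$ has density

$$c_Nf(Y)\prod_i|\lambda_i|^{2(\sigma_i-1)}$$

on the upper triangular matrices, with $c_N$ independent of $\sigma$.

Let $\mathbb Q$ be the law of a Schur form of $X$ with random order and random basis phases. Its density is $c_N'f(Y)\prod_{i<j}|\lambda_i-\lambda_j|^2$ (see [15]). Averaging the Vandermonde factor over phases gives $\sum_\sigma\prod_i|\lambda_i|^{2(\sigma_i-1)}$. Hence $c_N=N!\,c_N'$.

The density of our model relative to $\mathbb Q$ is thus at most

$$N!\,N^N\exp\Big(2\sum_{i<j}\ell(\lambda_i,\lambda_j)\Big),\qquad \ell(\lambda,\lambda')=\log\frac{\max(|\lambda|,|\lambda'|)}{|\lambda-\lambda'|}.$$

We have $-\log2\le\ell(\lambda_i,\lambda_j)\le-\log|\sin(\phi_i-\phi_j)|$. The upper bound has bounded mean square when averaged over pairs, which gives uniform integrability. By condition 3 and rotation invariance,

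$$N^{-2}\sum_{i\ne j}\ell(\lambda_i,\lambda_j)\to\iint\ell\,d\mu\,d\mu=0$$

in probability under the model. The relative density is therefore at most $e^{o(N^2)}$ with probability tending to 1.

Under $\mathbb Q$, the $*$-moments are those of $U\Sigma U'$. By asymptotic freeness and concentration on the unitary group [20, Sections 4.4 and 5.4], any fixed deviation from the moments of $w$ has probability at most $e^{-cN^2}$. Its probability under the model therefore tends to zero. $\square$

**Choice of the permutation.** Fix $m$ and cut the disc into $m^2$ cells

$$\frac jm\le s<\frac{j+1}m,\qquad \frac km\le\frac\phi{2\pi}<\frac{k+1}m .$$

Order the cells by their mean value of $\kappa$. Assign them, in this order, to $m^2$ consecutive equal subintervals of $[0,1]$.

On the interval assigned to cell $(j,k)$, let $\phi_m=2\pi k/m$, and let $s_m$ be the translation onto $[j/m+k/m^2,\ j/m+(k+1)/m^2)$. Thus $s_m$ is an interval exchange. For $N$ divisible by $m^2$, it defines a permutation $\sigma$. Lemmas 2(a) and 3 give two sequences.

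- **Model I.** Keep $m$ fixed and take uniform phases. Then $\Phi C$ is of type $s_m^{-1}\circ s$.
- **Model II.** Let $m\to\infty$ and take $\phi_i$ uniform on the arc of its cell. Then $\Phi C$ is of type $\kappa$. Indeed, the cell means of $\kappa$ converge to $\kappa$ in $L^1(\mu)$, so the positions of the cells also converge to $\kappa$ in measure.

**Lemma 4.** The conclusion of Lemma 1 holds jointly for $\Lambda$, $T$ and the $P_x$.

*Proof.* Partition the indices into $q$ nearly equal intervals, and let $T^{(q)}$ be $Y$ with the corresponding diagonal blocks deleted. Then

$$\mathrm{tr}\,|T-T^{(q)}|^2=\mathrm{tr}\,|Y-T^{(q)}|^2-\mathrm{tr}\,|\Lambda|^2 .$$

By Lemma 1 and condition 3, this has the same limit for all sequences of type $\kappa$. In Model II the limit is at most $c_0/q$, by (11). Both $T$ and $T^{(q)}$ have norm at most $2\|Y\|$. Apply Lemma 1 to $T^{(q)}$ and let $q\to\infty$. $\square$

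## Appendix C. Calculation of the power spectrum

### C.1 A quadratic equation

Fix $m$. In C.1 and C.2 we work on $L^2[0,1]$, with $s=s_m$, $\lambda=\sqrt{h(s)}\,e^{i\phi_m}$ and $Jf(x)=\int_x^1f$. The objects $\theta$, $K$ and $V_z$ are defined as in Section 3. Functions on $[0,1]$ also act as diagonal matrices.

Let $C^\circ$ be the strictly upper triangular part of $C$. In Model I we have $C=\Phi^*Y$, $C^\circ=\Phi^*T$ and $\Phi=\Lambda/|\Lambda|$. Since $\mu$ has no atom at zero, Lemma 4 shows that the joint moments of $C$, $C^\circ$ and the $P_x$ converge in probability to constants.

Fix $\arg z$, let $\eta=1/|z|$ be small, and set

$$Z=ze^{-i\phi_m}+\sqrt{h(s)},\qquad G=(Z-C)^{-1}.$$

Note that $|Z|^2=\eta^{-2}\theta+h(s)$. By Lemma 2(a), $G$ differs from $(ze^{-i\phi_m}-C^\circ)^{-1}$ by $o(1)$ in normalised Hilbert–Schmidt norm.

For real step functions $f,g$, define

$$\langle f,\Gamma g\rangle=\lim_{N\to\infty}\mathrm{tr}(fGgG^*).$$

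This defines a bounded operator $\Gamma$, the limit of the matrix $(|G_{ij}|^2)$. Expansion in $C^\circ$ gives a norm-convergent series

$$\Gamma=\eta^2\Big(1+\sum_{n\ge2}\eta^n\Gamma_n\Big).$$

Each $\Gamma_n$ is *triangular*, meaning that it preserves every $L^2[0,x]$. Each of its terms contains both $C^\circ$ and its adjoint. Hence (11) gives

$$\langle\mathbf 1_I,\Gamma_n\mathbf 1_I\rangle=O(|I|^2)\quad\text{for intervals }I.\tag{12}$$

We next use Lemma 2(b), letting its parameter $n$ tend to infinity at fixed $N$. Write $C'/\sqrt n=1+\Xi$. The entries of $\Xi$ above the diagonal are centred complex Gaussians of variance $1/n$. Up to $o(1/n)$, the diagonal entries have mean $(\sigma_i-\frac14)/(2n)$ and variance $1/(4n)$. Third absolute moments are $O(n^{-3/2})$.

Apply the equality in law of $(1+\Xi)C$ and $C(1+\Xi)$ to the function $\mathrm{tr}(fGgG^*)$, smoothly cut off outside a neighbourhood of the support of $C$. In the first case, $G$ changes by

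$$G\Xi CG+G\Xi CG\Xi CG+\cdots .$$

The coefficient of $1/n$ in the expectation, divided by $N$, is

$$\mathbb E\Big[\frac1{N^2}\sum_{i<j}(G^*fG)_{ii}(CGgG^*C^*)_{jj}+\mathrm{Re}\,\mathrm{tr}(fGsCGgG^*)\Big]+O(1/N).$$

The diagonal noise and the constant $\frac14$ contribute only to the error term. In the second case, the coefficient is

$$\mathbb E\Big[\frac1{N^2}\sum_{i<j}(C^*G^*fGC)_{ii}(GgG^*)_{jj}+\mathrm{Re}\,\mathrm{tr}(fGCsGgG^*)\Big]+O(1/N).$$

We subtract these and use $G[s,C]G=[s,G]$. Since $CG=ZG-1$ and $GC=GZ-1$, the matrices of squared entries of $CG$ and $GC$ converge to $|Z|^2\Gamma-\theta$ and $\Gamma|Z|^2-\theta$.

The double sums factorise in the limit. To see this, approximate $\{i<j\}$ by finitely many rectangles. On each rectangle, both factors are bounded and converge in probability to constants. We obtain

$$[s,\Gamma]+\Gamma J(|Z|^2\Gamma-\theta)-(\Gamma|Z|^2-\theta)J\Gamma=0.\tag{13}$$

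### C.2 Solving the equation

For small $\eta$, both $\Gamma$ and $\theta$ are invertible. Multiplying (13) by $\Gamma^{-1}$ on the left and $\Gamma^{-1}\theta$ on the right gives the equivalent equation

$$[K,\ |Z|^2-\Gamma^{-1}\theta]=0 .$$

By (4), the operator $\Gamma=(\eta^{-2}-V_z)^{-1}$ is a solution, since it makes the second argument equal to $h(K)$. Its expansion has the required form, and its coefficients have bounded triangular kernels. They therefore satisfy (12).

It remains to prove uniqueness. At order $\eta^{n+2}$, equation (13) expresses $[s+J,\Gamma_n]$ in terms of lower coefficients. By induction, it suffices to prove the following.

**Lemma 5.** A bounded triangular operator $\Delta$ that commutes with $s+J$ and satisfies (12) is zero.

*Proof.* Let $y$ be interior to an interval $[x_0,x_1]$ on which $s$ is a translation. The spectrum of each diagonal block of $s+J$ lies in the closure of the range of $s$ on that block. Hence $s(y)$ lies outside the spectra of all the other blocks.

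Within its own block, the eigenvalue equation is

$$(x-y)f(x)+\int_x^{x_1}f=0 .$$

Its solutions in $L^2$ are the multiples of $\mathbf 1_{[x_0,y]}$. The eigenspace of $s+J$ for $s(y)$ is thus spanned by one function $e_y$, which equals 1 on $[x_0,y]$ and vanishes after $y$.

Commutation gives $\Delta e_y=\alpha e_y$ for some scalar $\alpha$. With $I=[y-\delta,y]$, triangularity yields

$$\alpha\delta=\langle\mathbf 1_I,\Delta e_y\rangle=\langle\mathbf 1_I,\Delta\mathbf 1_I\rangle=O(\delta^2).$$

So $\alpha=0$. By induction over the blocks, the $e_y$ span a dense subspace, and therefore $\Delta=0$. $\square$

### C.3 Proof of Theorem 2

Write $V_z^{(m)}$ for the kernel used in C.1–C.2. We have shown that for each $m$ and all sufficiently large $|z|$, with a threshold independent of $m$,

$$\mathrm{tr}\,|(z-e^{i\phi_m}C^\circ)^{-1}|^2\longrightarrow\sum_{n\ge0}|z|^{-2n-2}\langle1,(V_z^{(m)})^n1\rangle\tag{14}$$

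in probability.

In Model II we have $T=\Phi C^\circ$ and $\|\Phi-e^{i\phi_m}\|\le2\pi/m$. For a given $z$, let $N$ grow fast enough with $m$ that the error in (14) tends to zero in probability.

Identify each subinterval of $[0,1]$ with its cell by a measure-preserving map. Then $s_m$ and $\sqrt{h(s_m)}\,e^{i\phi_m}$ converge uniformly to $s$ and $\lambda$, and position converges in measure to $\kappa$. By (5), the kernels $V^{(m)}_z$ are uniformly bounded and converge in measure to $V_z$.

The terms $\langle1,(V_z^{(m)})^n1\rangle$ are bounded by $\mathrm{const}^n/(n+1)!$, so we may pass to the limit in (14). Lemma 4 transfers the result from Model II to the network. This proves (6) for large $|z|$.

Now treat $1/z$ and $1/\bar z$ as independent complex variables. The same factorial bound shows that the right side of (6) is entire in them. The $m_{jk}$ are its Taylor coefficients. Hence (6) holds for all $z\ne0$, and $m_{jj}^{1/j}\to0$.

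Let $\mathsf T$ be the limit of $T$ in $*$-distribution. For fixed $t$, bounded norms and convergence of moments give $A_t(T)\to A_t(\mathsf T)$. The series $\sum_j\mathsf T^jz^{-j-1}$ converges in the $L^2$ norm of the trace for every $z\ne0$. For $\mathrm{Re}\,z>0$ it is the Laplace transform of $e^{u\mathsf T}$, and its squared norm is $\mathcal P(z)$. Plancherel's theorem gives (7).

Finally, apply inclusion–exclusion to (10). It shows that the integral of $V_\infty^{(m)}$ over any rectangle above the diagonal is a limit of sums $N^{-1}\sum\mathbb E|C_{ij}|^2$. Thus $V_\infty^{(m)}\ge0$, and letting $m\to\infty$ gives $V_\infty\ge0$. $\square$
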